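\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}

\title{Regret of DPP-Based Batched Gaussian Process Bandit Optimization:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch Bayesian optimization evaluates a noisy function at $B$ points at once, for $T$ iterations. Kathuria, Deshpande and Kohli draw each batch from a determinantal point process (DPP) on a region of promising points. Their main theorem bounds the regret by $\widetilde O(\sqrt{TB\gamma_{TB}})$, where $\gamma$ is the maximum information gain, and gives a second bound involving the entropy of the DPP. We show that both assertions are false as stated, and we give short proofs of corrected versions. For the unchanged algorithm, the stated inequality holds with the same prefactor once its information term is replaced by $B\gamma_T$. This is tight in the worst case up to a logarithm. If the threshold defining the region is raised, the originally claimed rate and constant hold, up to an additive term. Both results follow from two elementary lemmas, cover the UCB and EST acquisition rules together, and use no property of DPPs.
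\end{abstract}

\section{Introduction}

When experiments are slow but can run side by side, an optimizer has to commit to several of them before seeing any outcome. A Gaussian process (GP) model helps, because it predicts how much uncertainty a set of experiments will remove. The theoretical question is how much regret this commitment costs, compared with running the same number of experiments one after another.

Kathuria, Deshpande and Kohli \cite{KDK} choose the first point of a batch by UCB \cite{Srinivas} or EST \cite{Wang}. The other points come from a relevance region, either by maximizing a determinant (DPP-MAX) or by sampling in proportion to it (DPP-SAMPLE). Their main result \cite[Theorem 3.4]{KDK} makes two assertions about the expected cumulative regret of DPP-SAMPLE. In the notation of Section \ref{sec:prelim}, the first is that it obeys the bound stated for DPP-MAX in \cite[Theorem 3.3]{KDK},
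\begin{equation}\label{eq:claim1}
R_{TB}^2\le TBC_1\eta_T\,\gamma_{TB}.
\end{equation}
The second, with $H_t$ the entropy of the DPP at iteration $t$, is
\begin{equation}\label{eq:claim2}
R_{TB}^2\le 2TBC_1\eta_T\Big[\gamma_{TB}-\sum_{t=1}^T H_t+B\log|\X|\Big].
\end{equation}

\subsection{Our Contributions}

Our aim is a simple proof of this theorem. \emph{We do not prove it as printed, because it is false.} The right side of \eqref{eq:claim2} can be negative, and the regret can exceed the bound \eqref{eq:claim1} by a factor of order $\sqrt B/\log T$, even when $T$ is an arbitrary power of $B$ (Section \ref{sec:counter}). We prove the following in its place, for both UCB and EST.
\begin{itemize}
\item For the unchanged algorithms, \eqref{eq:claim2} holds with the bracket replaced by $B\gamma_T$ (Theorem \ref{thm:main}). The counterexample matches this up to a logarithm.
\item The calculation in the appendix of \cite{KDK} produces a $\log|\X|$ term at every iteration, whereas \eqref{eq:claim2} counts it once. With $B\log|\X|$ counted $T$ times, \eqref{eq:claim2} holds unless the noise is very small and the horizon is short (Corollary \ref{cor:entropy}). Some such exception is necessary.
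\item With a higher threshold in the relevance region, \eqref{eq:claim1} holds with the same constant $C_1$, plus an additive term (Theorem \ref{thm:tight}). No algorithm can do without an additive term.
\end{itemize}

The argument of \cite{KDK} tracks the variance inside each batch, compares it with the variance at the first point of the next batch, and averages a log-determinant under the DPP. We need none of these steps. Membership in the region already bounds the regret of a point by posterior deviations at the \emph{start} of the batch, and the inequality $\det(I+M)\ge1+\operatorname{tr}M$ bounds the sum of those deviations for any batches whatever. The complete proof of both theorems is Appendices \ref{app:lemmas} and \ref{app:main}.

\subsection{Related Work}

The use of information gain to bound GP regret is due to Srinivas \emph{et al.} \cite{Srinivas}. Wang \emph{et al.} \cite{Wang} introduced EST and identified it with UCB under an adaptive confidence parameter. Our way of splitting the regret follows them and Russo and Van Roy \cite{RVR}. The relevance region comes from the UCB-PE algorithm of Contal \emph{et al.} \cite{Contal}.

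Doubts about these batch analyses have been raised before. Nava \emph{et al.} \cite{Nava} argue that the entropy bound of \cite{KDK} is necessarily worse than the UCB-PE bound, and the entropy estimate in our Corollary \ref{cor:entropy} is in the same spirit. Takeno and Iwazaki \cite{TI} point to an unjustified inequality in the cumulative regret proof of \cite{Contal}. We know of no earlier counterexample to \eqref{eq:claim1}. Theorem \ref{thm:pe} shows that UCB-PE itself does attain its claimed rate, up to an additive term.

Our variance estimates (Lemma \ref{lem:width}) are of a known kind. Part (a) is essentially Lemma 3 of Vakili \emph{et al.} \cite{Vakili}. Bounds that charge the batch size additively, as part (b) does, were given by Han \emph{et al.} \cite{Han}, who also work with the trace of each batch, by Chan \emph{et al.} \cite{Chan}, and for GPs by Takeno and Iwazaki \cite{TI}. See also \cite[Lemma C.6]{PMV}. We prove what we use from scratch.

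\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian Process Bandit Optimization}

Let $\X$ be finite, with $n=|\X|\ge B\ge2$. Let $f\sim GP(0,k)$, with the usual normalization $0<k(x,x)\le1$, and write $m=f(x^*)=\max f$. Iteration $t$ selects $x_{t,1},\dots,x_{t,B}$ and then reveals their values, each with independent $\N(0,\sigma^2)$ noise. The cumulative regret is
\[
R_{TB}=\sum_{t=1}^T\sum_{b=1}^B r_{t,b},\qquad r_{t,b}=m-f(x_{t,b}).
\]
We write $\mu_t$ and $\sigma_t$ for the posterior mean and standard deviation after $t$ complete batches. Posterior variances depend only on the query locations, and further observations never increase them. The maximum information gain is
\[
\gamma_N=\max_{x_1,\dots,x_N\in\X}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j}\big).
\]
Points may repeat here, since the algorithms revisit them. Maximizing over sets, as written in \cite{KDK}, can only decrease $\gamma_N$, so our counterexamples apply to that reading too.

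Fix $\delta\in(0,1)$ and put
\[
C=\frac{2}{\log(1+\sigma^{-2})},\qquad C_1=18C,\qquad \zeta_t=2\log\frac{\pi^2t^2}{3\delta}.
\]
Let $f_t^\pm=\mu_{t-1}\pm\sqrt{\beta_t}\,\sigma_{t-1}$ and $U_t=\max f_t^+$. The parameters of the two acquisition rules are
\begin{align*}
\text{UCB:}&\quad \beta_t=2\log\frac{n\pi^2t^2}{6\delta}, & \beta_t'&=\beta_{t+1}, & \eta_T&=\beta_T;\\
\text{EST:}&\quad \sqrt{\beta_t}=\min_x\frac{\hat m_t-\mu_{t-1}(x)}{\sigma_{t-1}(x)}, & \beta_t'&=\beta_t, & \eta_T&=\big(\max_{t\le T}\sqrt{\beta_t}+\sqrt{\zeta_T}\big)^2.
\end{align*}
Here $\hat m_t\ge\max\mu_{t-1}$ is an estimate of $m$ computed from the first $t-1$ batches, so that $U_t=\hat m_t$ for EST. The parameter $\beta_t'$ enters the relevance region. It is written $\beta_{t+1}$ in \cite{KDK}, but for EST that number is unavailable until batch $t$ has been observed, so we use the current value. Under either rule,
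\begin{equation}\label{eq:params}
\beta_t\le\eta_T,\qquad 1<\zeta_t\le\eta_T,\qquad \beta_t\le\beta_t'\le\tfrac94\beta_t\qquad(t\le T).
\end{equation}
For UCB, the last inequality holds because $\beta_{t+1}-\beta_t\le4\log2<2.8$ and $\beta_t\ge2\log(\pi^2/3)>2.3$.

A bound $R_{TB}\le Q_T$ holds \emph{with high probability} if, outside an event of probability at most $\delta$, it holds for every $T$. For EST this is asserted whenever $\hat m_t\ge m$ for all $t\le T$, the assumption that \cite{KDK} takes from \cite{Wang}. The bound holds \emph{in expectation} if $\E R_{TB}\le\E Q_T$, averaging over all randomness. In this case EST is only assumed to have $\hat m_t$ at least the posterior mean of $m$. Bounds on $R_{TB}^2$ are read by taking square roots.

\subsection{Determinantal Point Processes}

Given a positive definite matrix $K$ indexed by a ground set, the $(B-1)$-DPP gives each subset $S$ of size $B-1$ a probability proportional to $\det K_S$. Let $k_{t,1}$ be the posterior covariance after $t-1$ batches and the further query $x_{t,1}$. The matrix used in \cite{KDK} is $K_{t,1}=I+\sigma^{-2}[k_{t,1}(x,x')]$, on the ground set
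\[
\cR_t^+=\big\{x:\ \mu_{t-1}(x)+2\sqrt{\beta_t'}\,\sigma_{t-1}(x)\ge\max f_t^-\big\}.
\]
Let $H_t$ be the entropy of this distribution. If the ground set has fewer than $B-1$ points the DPP is undefined. We then fill the batch with arbitrary, possibly repeated, points of the ground set, and put $H_t=0$.

\section{Main Results}

We first treat the algorithms of \cite{KDK} as they stand, and then the modified region. Algorithm \ref{alg} describes both.

\begin{algorithm}[ht]
\caption{(UCB/EST)-DPP-(MAX/SAMPLE) with regions $\cR_t$}\label{alg}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE Let $x_{t,1}$ maximize $f_t^+$, and form $K_{t,1}$ on $\cR_t$.
\STATE Choose a $(B-1)$-subset $\{x_{t,2},\dots,x_{t,B}\}$ of $\cR_t$, by greedy determinant maximization (MAX) or from the $(B-1)$-DPP (SAMPLE).
\STATE Query all $B$ points and update the posterior.
\ENDFOR
\end{algorithmic}
\end{algorithm}

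\subsection{DPP Sampling and Maximization on the Original Region}

\begin{theorem}\label{thm:main}
Let $x_{t,1}$ be chosen by UCB or EST, and let the rest of each batch be chosen from $\cR_t^+$ by any rule, such as DPP-SAMPLE or DPP-MAX. Then, with high probability and in expectation,
\[
R_{TB}^2\le 2TBC_1\eta_T\,\big[B\gamma_T\big].
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

Next we recover \eqref{eq:claim2}, with its last term counted once per iteration.

\begin{corollary}\label{cor:entropy}
For (UCB/EST)-DPP-SAMPLE on $\cR_t^+$, the bound
\begin{equation}\label{eq:entropy}
R_{TB}^2\le 2TBC_1\eta_T\Big[\gamma_{TB}+\sum_{t=1}^T\big(B\log|\X|-H_t\big)\Big]
\end{equation}
holds with high probability and in expectation for all $T$ with $2\gamma_T\le T\log B$. If $1+\sigma^{-2}\le B^9$, it holds in expectation for every $T$.
\end{corollary}
\begin{proof} See Appendix \ref{app:entropy}. \end{proof}

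On a finite domain $\gamma_T=O(\log T)$, so the first condition holds for all large $T$. For $B\ge5$, the second holds whenever $\sigma\ge10^{-3}$. The proof also shows that the bracket in \eqref{eq:entropy} is at least $\frac12TB\log B$. Thus the entropy bound never gives sublinear regret, while Theorem \ref{thm:main} does.

\subsection{Recovering the Claimed Rate}

The region $\cR_t^+$ keeps a poor point for as long as the \emph{best} point remains uncertain, and the DPP need not do anything to reduce that uncertainty. The remedy is to compare against the largest upper confidence bound:
\[
\cR_t^\circ=\big\{x:\ \mu_{t-1}(x)+2\sqrt{\beta_t}\,\sigma_{t-1}(x)\ge\max f_t^+\big\}.
\]
Note that $x_{t,1}\in\cR_t^\circ\subseteq\cR_t^+$.

\begin{theorem}\label{thm:tight}
For UCB or EST, let every batch be chosen from $\cR_t^\circ$ by any rule, such as Algorithm \ref{alg}. Then, with high probability and in expectation,
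\[
R_{TB}^2\le (T+CB\gamma_{TB})\,BC_1\eta_T\,\gamma_{TB}.
\]
In particular, $R_{TB}^2\le2TBC_1\eta_T\gamma_{TB}$ when $T\ge CB\gamma_{TB}$.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

One can instead keep $\cR_t^+$ and give up sampling. UCB-PE \cite{Contal} takes $x_{t,b}$, for $b\ge2$, to maximize over $\cR_t^+$ the variance given all earlier queries, including those in the current batch. Unlike the subset rule DPP-MAX, it may select one point many times.

\begin{theorem}\label{thm:pe}
With high probability, UCB-PE satisfies
\[
R_{TB}\le\sqrt{2TBC_1\beta_T\gamma_{TB}}+B\sqrt{\beta_T}\,(6C\gamma_{TB}+2).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:pe}. \end{proof}

\section{Counterexamples}\label{sec:counter}

\paragraph{The entropy bound \eqref{eq:claim2} is false.}
Take $n=B=2$, $k\equiv1$, $\sigma=1$ and $T=4$. The two points always have the same posterior. Under either acquisition rule, $\cR_t^+=\X$ and the DPP is uniform, so $H_t=\log2$. Since $\gamma_8=\frac12\log9$, the bracket in \eqref{eq:claim2} equals $\log3-4\log2+2\log2=\log\frac34<0$.

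\paragraph{The rate \eqref{eq:claim1} is false.}
This failure is not a misprint. The proof in \cite{KDK} bounds $r_{t,b}$ by a multiple of the deviation at $x_{t,b}$ alone, which membership in $\cR_t^+$ does not justify. It also treats sampled points as though they maximized the variance.

\begin{theorem}\label{thm:lower}
Let $T\ge B\ge3$ and $\sigma=1$. There is a kernel on $n=(100T)^4$ points, with $\gamma_N\le\log(1+N)$ for all $N$, on which UCB-DPP-SAMPLE and UCB-DPP-MAX with regions $\cR_t^+$ satisfy
\[
\Pr\big[R_{TB}\ge\tfrac15(B-2)\sqrt T\,\big]\ge\tfrac13 .
\]
The same holds for EST, with estimates that satisfy $\hat m_t\ge m$ on the event constructed. It also holds if the DPP samples with replacement.
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

Fix $\delta<1/3$. On this instance, \eqref{eq:claim1} would give regret $O(\sqrt{TB}\log T)$. Taking $T=B^p$ for any fixed integer $p\ge1$ and letting $B$ grow refutes it, both with high probability and in expectation. Averaging over the DPP draws alone does not help. If that average were at most $M$ with probability $1-\delta$, Markov's inequality would give $\Pr[R_{TB}\ge L]\le\delta+M/L$, which is again a contradiction. Theorem \ref{thm:main} gives $O(B\sqrt T\log T)$ here, so it is tight up to a factor $O(\log T)$.

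\paragraph{Short horizons need an exception.}
Take $T=1$, $n=B$ and the UCB parameters. Fix $z\in\X$ and let $f(x)=A+D\,\mathbf 1\{x=z\}$, where $A$ and $D$ are independent $\N(0,\frac12)$ variables. The first batch is independent of $f$, so every algorithm has $\E R_B=B\,\E m=B/(2\sqrt\pi)$. The kernel has rank two, so $\gamma_B\le\log(1+B\sigma^{-2})$. As $\sigma\to0$, the right sides of \eqref{eq:claim1} and \eqref{eq:entropy} therefore have upper limit at most $72B\beta_1=O(B\log B)$. For large $B$ this is less than $(\E R_B)^2$. Hence Corollary \ref{cor:entropy} cannot hold unconditionally, and Theorem \ref{thm:tight} needs some additive term. We do not claim that our conditions or our additive term are optimal.

\section{Conclusion}

The regret bounds stated for DPP-SAMPLE in \cite{KDK} do not hold. Apart from logarithms and information gain, its worst-case regret grows as $B\sqrt T$. Raising the threshold of the relevance region restores $\sqrt{TB}$ for long horizons. Both upper bounds follow from the definition of the region and one determinant inequality. These results concern cumulative regret, and they leave untouched the experimental findings of \cite{KDK}, which measure the quality of the recommended point.

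\section{APPENDIX}

For $Z\sim\N(0,1)$ and $a\ge0$ we use the standard bounds $\Pr[Z>a]\le\frac12e^{-a^2/2}$ and $\E(Z-a)_+\le e^{-a^2/2}$.

\subsection{Two Lemmas for Arbitrary Batches}\label{app:lemmas}

\begin{lemma}\label{lem:width}
Every sequence of $T$ batches satisfies
\[
\text{\rm(a)}\ \ \sum_t\sigma_{t-1}(x_{t,b})\le\sqrt{CT\gamma_T}\ \text{ for each } b,
\qquad
\text{\rm(b)}\ \ \sum_{t,b}\sigma_{t-1}(x_{t,b})\le\sqrt{CTB\gamma_{TB}}+CB\gamma_{TB}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma_t$ be the covariance matrix of $f$ on batch $t$ given the earlier batches, and let $u_t=\min(1,\operatorname{tr}\Sigma_t)$. Since $\Sigma_t$ is positive semidefinite and the logarithm is concave,
\[
\log\det(I+\sigma^{-2}\Sigma_t)\ge\log(1+\sigma^{-2}\operatorname{tr}\Sigma_t)\ge u_t\log(1+\sigma^{-2}).
\]
The matrices $I+\sigma^{-2}\Sigma_t$ are the successive Schur complements in $I+\sigma^{-2}K$, where $K$ is the prior covariance matrix of all $TB$ queries. So the left sides sum to $\log\det(I+\sigma^{-2}K)\le2\gamma_{TB}$, and
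\begin{equation}\label{eq:potential}
\sum_t u_t\le C\gamma_{TB}.
\end{equation}

For (a), keep only the $b$-th query of each batch. This can only increase the variances, which remain at most $1$. Then \eqref{eq:potential} for batches of size one gives $\sum_t\sigma_{t-1}^2(x_{t,b})\le C\gamma_T$, and Cauchy--Schwarz gives (a).

For (b), the sum $\sum_b\sigma_{t-1}(x_{t,b})$ is at most $\sqrt{Bu_t}$ if $u_t<1$, by Cauchy--Schwarz, and at most $B$ if $u_t=1$. In both cases it is at most $\sqrt{Bu_t}+Bu_t$. Sum over $t$, using Cauchy--Schwarz and \eqref{eq:potential}.
\end{proof}

Let $W_T$ be the maximum of $\sum_{t,b}\sigma_{t-1}(x_{t,b})$ over all sequences of $T$ batches, and let
\[
G_T=\sum_{t=1}^T\sum_{b=1}^B\big(U_t-\mu_{t-1}(x_{t,b})\big).
\]

\begin{lemma}\label{lem:regret}
For UCB or EST parameters and any rule for choosing batches, $R_{TB}\le G_T+\sqrt{\eta_T}\,W_T$ with high probability and in expectation.
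\end{lemma}
\begin{proof}
We have the identity
\[
R_{TB}=G_T+B\sum_t(m-U_t)+\sum_tZ_t,\qquad Z_t=\sum_b\big(\mu_{t-1}(x_{t,b})-f(x_{t,b})\big).
\]
Let $\F_t$ record the first $t-1$ batches, their observations, and the locations of batch $t$. The algorithm's own randomness is independent of $f$ and the noise, so given $\F_t$ the law of $f$ is the posterior after $t-1$ batches. Thus $Z_t$ is conditionally a centered Gaussian with standard deviation at most $w_t=\sum_b\sigma_{t-1}(x_{t,b})$.

\emph{High probability.} The probability that $Z_t>\sqrt{\zeta_t}\,w_t$ for some $t$ is at most $\sum_{t\ge1}\frac12e^{-\zeta_t/2}=\delta/4$. Otherwise $\sum_tZ_t\le\sqrt{\eta_T}\,W_T$ by \eqref{eq:params}. For EST, $m\le U_t$ by assumption. For UCB, the probability that $m>U_t$ for some $t$ is at most $\sum_{t\ge1}\frac n2e^{-\beta_t/2}=\delta/2$.

\emph{Expectation.} Each $Z_t$ has mean zero. For EST, $\E[m-U_t\mid\F_t]\le0$ by assumption. For UCB, let $s=\max\sigma_0$. Since $m-U_t\le\sum_x(f(x)-f_t^+(x))_+$,
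\[
B\sum_t\E(m-U_t)\le Bs\sum_{t\ge1}ne^{-\beta_t/2}=Bs\delta\le\sqrt{\eta_T}\,W_T.
\]
The last step uses $\eta_T\ge1$ and $W_T\ge Bs$, which holds because a first batch may repeat a point of largest variance.
\end{proof}

\subsection{Regret Bounds for DPP Sampling and Maximization}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\max f_t^-\ge f_t^-(x_{t,1})=U_t-2\sqrt{\beta_t}\,\sigma_{t-1}(x_{t,1})$. Every $x_{t,b}$, including $x_{t,1}$, lies in $\cR_t^+$. So by \eqref{eq:params},
\[
U_t-\mu_{t-1}(x_{t,b})\le\sqrt{\eta_T}\,\big(2\sigma_{t-1}(x_{t,1})+3\sigma_{t-1}(x_{t,b})\big).
\]
Lemma \ref{lem:width}(a) gives $G_T\le5B\sqrt{\eta_TCT\gamma_T}$ and $W_T\le B\sqrt{CT\gamma_T}$. By Lemma \ref{lem:regret}, $R_{TB}\le6B\sqrt{\eta_TCT\gamma_T}$. This is the claim, as $36C=2C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
The definition of $\cR_t^\circ$ gives $G_T\le2\sqrt{\eta_T}\,W_T$, so $R_{TB}\le3\sqrt{\eta_T}\,W_T$ by Lemma \ref{lem:regret}. Lemma \ref{lem:width}(b) gives $W_T^2\le2CB\gamma_{TB}(T+CB\gamma_{TB})$. This is the claim, as $18C=C_1$.
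\end{proof}

\subsection{The Entropy Bound}\label{app:entropy}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
Since $n\ge B$ and $(B!)^2=\prod_{j=1}^Bj(B+1-j)\ge B^B$,
\[
e^{H_t}\le\binom n{B-1}\le\frac{n^B}{B!}\le\frac{n^B}{B^{B/2}}.
\]
So the bracket in \eqref{eq:entropy} is at least $\frac12TB\log B$. If $2\gamma_T\le T\log B$, this is at least $B\gamma_T$, and Theorem \ref{thm:main} applies.

If $1+\sigma^{-2}\le B^9$, then $C_1\log B\ge4$, and the right side of \eqref{eq:entropy} is at least $4T^2B^2\beta_1$. By the symmetry of the prior, $\E R_{TB}\le TB\,\E(\max f-\min f)=2TB\,\E m$. It remains to see that $\E m\le\sqrt{\beta_1}$. For UCB this follows from the bound $\E m\le\sqrt{2\log n}$ for $n$ centered Gaussians of variance at most $1$. For EST, $\E m\le\hat m_1=U_1\le\sqrt{\beta_1}$.
\end{proof}

\subsection{Pure Exploration}\label{app:pe}

\begin{proof}[Proof of Theorem \ref{thm:pe}]
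With probability at least $1-\sum_{t\ge1}ne^{-\beta_t/2}=1-\delta$, we have $f_t^-\le f\le f_t^+$ on $\X$ for all $t$. On this event $f_t^+(x^*)\ge m\ge\max f_t^-$, so $x^*\in\cR_t^+$. For $b\ge2$, the greedy choice and the monotonicity of variances give $\sigma_t(x^*)\le\sigma_{t-1}(x_{t,b})$. Hence
\[
(B-1)\sum_{t=1}^T\sigma_{t-1}(x^*)\le B+W_T.
\]
Also $\max f_t^-\ge f_t^-(x^*)\ge m-2\sqrt{\beta_t}\,\sigma_{t-1}(x^*)$. So for $b\ge2$, membership in $\cR_t^+$ and \eqref{eq:params} give
\[
r_{t,b}\le\sqrt{\beta_t}\,\big(2\sigma_{t-1}(x^*)+4\sigma_{t-1}(x_{t,b})\big),
\]
while $r_{t,1}\le U_t-f_t^-(x_{t,1})=2\sqrt{\beta_t}\,\sigma_{t-1}(x_{t,1})$. Summing, $R_{TB}\le\sqrt{\beta_T}\,(2B+6W_T)$. Now apply Lemma \ref{lem:width}(b).
\end{proof}

\subsection{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $z\in\X$ and let
\[
f(x)=A+D\,\mathbf 1\{x=z\},\qquad A\sim\N(0,\tfrac12),\quad D\sim\N(0,\tfrac1T)\quad\text{independent}.
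\]
Then $k(x,x)\le1$. Every $N\times N$ kernel matrix has at most two nonzero eigenvalues, each at most $N$, so $\gamma_N\le\log(1+N)$.

Put $a=\frac12\sqrt{\beta_1}$. Since $\beta_1\ge8\log(100T)$, we have $a\ge3$ and $e^{-a^2/2}\le1/(100T)$. Let $\mathcal E$ be the event that
\[
\tfrac15\le\sqrt T\,D\le\sqrt3
\qquad\text{and}\qquad
|f(x)-\mu_{t-1}(x)|\le a\,\sigma_{t-1}(x)\ \text{ for all }x\in\X,\ t\le T.
\]
The first condition has probability $\Phi(\sqrt3)-\Phi(\frac15)>0.37$, where $\Phi$ is the standard normal distribution function. All points other than $z$ share one value and one posterior, so the second condition consists of only $2T$ distinct inequalities. Each fails with probability at most $1/(100T)$. Thus $\Pr[\mathcal E]>0.35$.

We show by induction that, on $\mathcal E$, $\cR_t^+=\X$ for all $t\le T$. If this holds before iteration $t$, each earlier batch contains $z$ at most twice, once as its first point and once in its subset. Even if $A$ were revealed, the posterior precision of $f(z)$ would then be at most $T+2T$. Hence
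\[
a\,\sigma_{t-1}(z)\ge\frac3{\sqrt{3T}}\ge D.
\]
Since $\sqrt{\beta_t'}\ge\sqrt{\beta_t}\ge2a$, every $x\in\X$ satisfies
\[
f_t^-(x)\le f(x)-a\,\sigma_{t-1}(x)\le A\le f(x)\le\mu_{t-1}(x)+2\sqrt{\beta_t'}\,\sigma_{t-1}(x).
\]
So $\cR_t^+=\X$, which completes the induction. On $\mathcal E$, every batch therefore has at least $B-2$ points other than $z$, and $R_{TB}\ge T(B-2)D\ge\frac15(B-2)\sqrt T$.

For EST, let $\hat m_t$ be the value of $U_t$ computed with the UCB parameter. Then $\beta_t$ equals that parameter, $\hat m_t\ge m$ on $\mathcal E$, and the argument is unchanged.

Finally, suppose the DPP draws a list of $B-1$ points with replacement, with weight $\det(I+[k_{t,1}(x_i,x_j)]_{i,j})$. Given the other entries, the weight of any one entry is proportional to one plus a conditional variance, a number in $[1,2]$. While $\cR_t^+=\X$, each entry therefore equals $z$ with probability at most $2/n$. Excluding these events costs probability at most $2TB/n<0.01$. The induction then goes through on an event of probability greater than $0.34$.
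\end{proof}

\end{document}
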